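# A Note on Symmetric Connectionist Networks with Nearly Lexicographic Weights

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Banerjee and Kasif proposed estimating a stable state of a symmetric network by two-coloring a maximum spanning tree. If the weights are positive and each is at least twice the next lighter one, this heuristic is known to find a global energy minimum. We show that the ratio 2 is a sharp threshold for the complexity of the problem itself. Fix any integer $r\ge 2$, and consider networks with $m$ edges whose weights are $1,2,4,\dots,2^{m-1}$ up to a relative error of $2^{-r}$. We prove two kinds of lower bound.

1. Finding a local minimum is PLS-complete, and finding a global minimum is NP-hard, even when every node has degree at most $2r+O(1)$.

2. On some such networks of degree at most $r+8$, every order of firing takes $2^{\Omega(m/r)}$ steps to get from the spanning tree estimate to a local minimum.

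The second bound is nearly optimal in two respects. Some order of firing always finishes within $n2^{m/r}$ steps on $n$ nodes, and at degree at most $r$ the estimate is already a local minimum.

## 1. Introduction

A symmetric connectionist network computes by lowering an energy function one node at a time [Ho]. In an early study of the cost of this process, Banerjee and Kasif [BK] considered three problems: finding a local minimum, finding a global minimum, and deciding whether two given nodes have opposite signs in some local minimum (Relative Sign). They also suggested a quick estimate of a local minimum, their Heuristic 2, which cuts every edge of a maximum spanning tree.

The premise of this heuristic is that the heavy edges decide the outcome. The premise is correct when each weight is at least twice the next lighter one, and all three problems are then easy. Two questions follow.

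1. Can some polynomial time algorithm, however elaborate, handle a smaller ratio such as $1.99$?

2. When the ratio is close to 2, does the estimate at least leave little work for the network?

We give negative answers to both, the first under the usual complexity assumptions. For every fixed $\rho<2$, the three problems are respectively PLS-complete, NP-hard and NP-complete on bounded degree networks whose positive weights are separated by ratios of at least $\rho$ (Propositions 7 and 8). On the same networks it is PSPACE-hard to find a local minimum that can be reached from the estimate (Proposition 9). For weights close to the powers of two, we also determine the worst-case length of a shortest firing sequence from the estimate, up to a constant in the exponent and a factor of $n$ (Propositions 3 and 5).

## 2. Networks with Structured Weights

The class PLS of polynomial local search problems was introduced in [JPY]. Schäffer and Yannakakis [SY] proved that finding a stable state, or equivalently a locally maximal cut, is PLS-complete. This remains true at degree five [ET], and when each edge weight is the product of weights attached to its ends [FK]. At degree four there are networks and starting states from which every order of firing takes exponential time [MT], [MS]. See [HHH] for recent examples of this kind. As far as we know, none of these results covers weights separated by a fixed ratio greater than one.

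At the other extreme, Newman and Stein [NS] studied spin glasses whose couplings are so widely separated that a greedy spanning tree algorithm finds the ground state. The work closest to ours is that of Scheder and Tantow [ST] on *lexicographic* weights $2^i$. They observe that Max-Cut and Max-2-SAT with these weights are solvable in polynomial time. They prove PLS-completeness for clauses of length four, and for clauses of length three if two variables may change at once. We show that an arbitrarily small relative perturbation of lexicographic weights makes Max-Cut itself PLS-complete.

Several of our tools are borrowed. The use of two copies of a circuit is due to Krentel [Kr]. Interleaving the rewards for output bits with the constraints on them appears in [ST]. Our gates resemble the one-sided gates and protected disjunctions of [HD], and they are steered by light edges as in [ET]. The counter in Section 6 follows the recursive scheme of [MT] and [MS]. The new difficulty is to make these mechanisms work with pairwise interactions when every weight is almost twice the next.

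## 3. The Hopfield Model

A network is a connected simple graph with $n$ nodes, $m$ edges and positive integer weights $w_{uv}$. A state is a vector $x\in\{+1,-1\}^n$, and its cost is

$$J(x)=x^TWx=2\sum_{uv\in E}w_{uv}x_ux_v .$$

An edge is *cut* if its ends have opposite signs, so minimizing $J$ maximizes the weight of the cut. A node is *unstable* if changing its sign lowers $J$. To *fire* an unstable node is to make this change. A *local minimum* is a state with no unstable node. Since $J(x)=J(-x)$, we identify $x$ with $-x$.

### 3.1. Statement of the Problem

The problems of [BK] take a network as input.

1. **Local Minimum.** Find a state with no unstable node.
2. **Global Minimum.** Find a state of least cost.
3. **Relative Sign.** Given also two nodes, decide whether they have opposite signs in some local minimum.

### 3.2. Nearly Lexicographic Weights

Throughout, $r\ge2$ is an integer, and the constants in $O(\cdot)$ and $\Omega(\cdot)$ do not depend on $r$. A number $w$ has *exponent* $i$ if

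$$(1-2^{-r})\,2^i\le w\le 2^i .$$

A network is *$r$-lexicographic* if its edges can be numbered $e_0,\dots,e_{m-1}$ so that the weight of $e_i$ has exponent $i$. Each weight is then at least $2-2^{1-r}$ times the next lighter one. A lower bound for every $r$ therefore covers every ratio $\rho<2$.

## 4. The Spanning Tree Heuristic

We first record what can be achieved.

### 4.1. Heuristic 2 of [BK]

**Input:** A network.

**Output:** An estimate of a local minimum.

**Method:** Compute a maximum spanning tree, and return the state that cuts all its edges.

Call a node *dominated* if its heaviest edge weighs strictly more than all its other edges together. Such a node is stable exactly when that edge is cut. When the weights are distinct, the heaviest edge at each node belongs to the maximum spanning tree.

**Proposition 1** (known; see [NS], [ST])**:** If each weight is at least twice the next lighter one, Heuristic 2 returns a global minimum.

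*Proof.* Each edge outweighs all lighter edges together, so cuts are compared lexicographically. Scan the edges from the heaviest. A tree edge joins two components of the heavier edges, so it can be cut without affecting those edges. The status of any other edge is determined by heavier tree edges. ∎

In this case every node is dominated. The local minima are then the solutions of a system of parity equations, so Relative Sign is easy as well.

**Proposition 2:** An $r$-lexicographic network has at most $m/r$ undominated nodes, and each has degree at least $r+1$. In particular, if all degrees are at most $r$, Heuristic 2 returns a local minimum.

*Proof.* Let $e_i$ be the heaviest edge at $v$. Its weight is at least $2^i-2^{i-r}$. If $i<r$, this exceeds $2^i-1$, and $v$ is dominated. If $i\ge r$ and $v$ misses one of $e_{i-1},\dots,e_{i-r}$, its other edges weigh at most $2^i-1-2^{i-r}$ in total, and again $v$ is dominated.

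An undominated node is thus incident with $r+1$ consecutive edges, which form $r$ consecutive pairs. Two edges share at most one node, so there are at most $m/r$ such nodes. ∎

### 4.2. Repairing the Estimate

**Input:** An $r$-lexicographic network and a state.

**Output:** A local minimum.

**Method:** Make a pass over the dominated nodes, in decreasing order of the weight of their heaviest edges, and fire each one that is unstable. If an undominated node is now unstable, fire one such node and repeat. Otherwise stop.

**Proposition 3:** From any state of an $r$-lexicographic network, this method reaches a local minimum in at most $n2^{m/r}$ firings.

*Proof.* After the turn of a dominated node $v$, its heaviest edge $vu$ is cut. If $u$ comes later in the pass, then $vu$ is also the heaviest edge at $u$, and $u$ does not fire. So all dominated nodes are stable after each pass.

Two dominated nodes that share their heaviest edge never fire after the first pass. From any other dominated node, following heaviest edges leads to such a pair or to an undominated node. During the run, the state after a pass is therefore determined by the signs of the undominated nodes. Since $J$ decreases, there are at most $2^{m/r}$ passes. Each repetition fires at most $n$ nodes. ∎

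## 5. Boolean Reformulation

The lower bounds are easier to describe in variables with values 0 and 1. Let

$$H=\text{const}+\sum_v c_v\,v+\sum_{\{u,v\}}c_{uv}\,uv$$

be a nonconstant polynomial with integer coefficients in $N$ such variables. A local minimum of $H$ is an assignment at which no change of a single variable lowers $H$. Variables $u,v$ are *neighbors* if $c_{uv}\neq0$. We call $H$ *admissible* if the following hold.

(a) The nonzero numbers $|c_{uv}|$ all have exponents, and different pairs have different exponents.

(b) The variables have *polarities* $\sigma_v=\pm1$ such that $\sigma_u\sigma_vc_{uv}>0$ for all neighbors $u,v$.

No condition is placed on the linear coefficients. Let $h$ be the least integer with $\sum|c_v|+\sum|c_{uv}|\le2^{h-1}$.

**Proposition 4:** Given an admissible $H$ with its polarities, and an assignment $\pi$, we can construct an $r$-lexicographic network with $m=h+3N(r+2)$ edges, in time polynomial in $m$. It has one node for each variable and a path of *anchors* $z_0,z_1,\dots$. Call a state *anchored* if each $z_j$ has sign $(-1)^j$, and read it as an assignment through $x_v=\sigma_v(2v-1)$. Then:

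1. All anchors are stable if and only if the state is anchored.
2. On anchored states, $J=8H+\text{const}$.
3. Heuristic 2 returns the anchored state that corresponds to $\pi$.
4. A variable with $d$ neighbors has degree $d+r+2$, and anchors have degree at most 3.

*Proof.* Substituting $v=(1+\sigma_vx_v)/2$ gives

$$4H=\text{const}+\sum|c_{uv}|\,x_ux_v+\sum\theta_vx_v,\qquad \theta_v=\sigma_v\Big(2c_v+\sum_uc_{uv}\Big).$$

Note that $|\theta_v|\le2^h$. Join neighbors $u,v$ by an edge of weight $|c_{uv}|$. These edges have distinct exponents below $h$.

We produce the linear terms by near cancellation. Number the variables from 0. For the $j$-th variable $v$, put $Q=2^{h+j(r+2)}$ and $\tau=-\sigma_v(2\pi(v)-1)$. Give $v$ the following $r+2$ *bias edges*:

- edges of weights $Q,2Q,\dots,2^rQ$, to anchors of sign $-\tau$;
- one edge of weight $(2^{r+1}-1)Q+\tau\theta_v$, to an anchor of sign $\tau$.

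In an anchored state these edges contribute exactly $\theta_vx_v$ to $J/2$, which gives (2). The last weight lies between $(2^{r+1}-2)Q$ and $2^{r+1}Q$. So the $\beta=N(r+2)$ bias edges have exponents $h,\dots,h+\beta-1$. Attach the $i$-th of them to whichever of $z_{2i-1},z_{2i}$ has the required sign. This gives (4).

The anchor path has one edge of weight $2^i$ for each unused exponent $0\le i<m$, in decreasing order from $z_0$. Its first $2\beta$ edges are heavier than all bias edges. For $j\geq1$, the heaviest edge at $z_j$ is therefore $z_{j-1}z_j$. This edge is an exact power of two, so it outweighs all lighter edges of the network together. Hence all anchors are dominated, and (1) follows.

Finally, the path edges and the heaviest bias edge of each variable form a spanning tree. Each of these edges is the heaviest at one of its ends, so this is the maximum spanning tree. Cutting its edges gives the anchored state with $x_v=-\tau$, which proves (3). ∎

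Thus the local and global minima of the network are those of $H$. Its firing sequences from the estimate are the sequences of single changes that start at $\pi$ and lower $H$ at every step.

## 6. The Sequential and Parallel Algorithms

We now show that Propositions 2 and 3 are nearly best possible.

**Proposition 5:** For all $r\ge2$ and $k\ge1$ there is an $r$-lexicographic network, with $O(rk)$ edges and degree at most $r+8$, that behaves as follows when started from the output of Heuristic 2. Exactly one node is unstable at each step until a local minimum is reached, and this takes at least $2^k$ steps.

*Proof.* Take variables $v^j_0,\dots,v^j_{11}$ for each *level* $j=0,\dots,k$. We shall arrange that a variable is unstable exactly when it differs from the right side of its rule below.

- **(R1)** $v^j_i\leftarrow v^j_{i-1}$, for all $i\ge1$ not covered by (R2).
- **(R2)** $v^j_i\leftarrow v^j_{i-1}\wedge(v^j_{i+1}\vee\ell)$, for $j\ge1$ and $i\in\{1,4,7,10\}$. Here $\ell=v^{j-1}_{11}$ for $i=1,7$, and $\ell=\neg v^{j-1}_{11}$ for $i=4,10$.
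- **(R3)** $v^{j-1}_0\leftarrow\neg v^j_9\wedge\big(v^j_6\vee(\neg v^j_3\wedge v^j_0)\big)$, for $j\ge1$.
- **(R4)** $v^k_0\leftarrow1$.

*The polynomial.* List pairs of variables as follows. For $j=k,\dots,0$ in turn, list the pairs $v^j_{i-1}v^j_i$ by increasing $i$. If $j\ge1$, follow them with the pairs joining $v^{j-1}_0$ to $v^j_9,v^j_6,v^j_3,v^j_0$, in this order. At the very end, list all pairs $v^j_iv^{j-1}_{11}$ that occur in (R2).

Give the listed pairs coefficients whose absolute values are consecutive powers of two, decreasing to 2. The coefficient is positive if the pair occurs with a negation in (R2) or (R3), and negative otherwise. Then (a) holds, and (b) holds with polarity $(-1)^{i+j}$ for $v^j_i$.

Fix a variable $v$. For each neighbor $u$, put $\ell_u=u$ if $c_{uv}<0$, and $\ell_u=1-u$ otherwise. Write these bits as a string in the order of the list. The sum $\sum_u|c_{uv}|\ell_u$ is even, and it orders such strings lexicographically. Given a threshold string with sum $T$, we can choose the integer $c_v$ so that

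$$H|_{v=1}-H|_{v=0}=T-1-\sum_u|c_{uv}|\,\ell_u .$$

This quantity is never zero. It is negative exactly when the string of $v$ is at least the threshold. The thresholds $10\cdots0$, $\;101$, $\;10110\cdots0$ and $0\cdots0$ give (R1), (R2), (R3) and (R4) respectively.

Here $N$ and $h$ are $O(k)$, and each variable has at most six neighbors. Apply Proposition 4 with $\pi$ equal to all zeros.

*The firing sequence.* Call the right side of the rule for $v^j_0$ the *command* of level $j$. The rules of levels $0,\dots,j$ depend on higher levels only through this command. We claim the following, with exactly one variable of these levels unstable at each step and none at the end.

- *Up.* Suppose levels $0,\dots,j$ are all zero and the command is held at 1. Then after at least $2^j$ steps, level $j$ is all ones and the lower levels are all zero. The variable $v^j_{11}$ changes only at the last step.
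- *Down.* If the command is then held at 0, the variables $v^j_0,\dots,v^j_{11}$ fall in order, and nothing else changes.

Both claims are clear for $j=0$. Let $j\ge1$, and omit the superscript $j$. By induction, Up proceeds as follows.

1. $v_0$ rises. Level $j-1$ performs Up while $v_1$ waits.
2. $v_1,v_2,v_3$ rise. Level $j-1$ performs Down while $v_4$ waits.
3. $v_4,v_5,v_6$ rise. Level $j-1$ performs Up while $v_7$ waits.
4. $v_7,v_8,v_9$ rise. Level $j-1$ performs Down while $v_{10}$ waits.
5. $v_{10},v_{11}$ rise.

In each of the first four stages, the last rise switches the command of level $j-1$, by (R3). By (R2), the waiting variable is released only when $v^{j-1}_{11}$ changes. Once it and its successor have risen, it stays at 1. Since Up at level $j-1$ occurs twice, there are at least $2^j$ steps.

In Down, each variable stays at 1 until its predecessor falls. The command of level $j-1$ remains 0, because $v_9$ falls after $v_0$ and $v_6$. This proves the claims, and Up at level $k$ is the required sequence. ∎

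No node on this sequence ever has zero net input, so the treatment of ties is irrelevant. In particular, the sequential algorithm, the synchronous parallel algorithm and the steepest descent heuristic of [BK] all follow it.

## 7. Complexity Results

We turn to lower bounds for arbitrary algorithms, starting from the following problem.

**Fixed Point Problem**

*Instance:* Circuits for $f:\{0,1\}^k\to\{0,1\}^{L-1}$ and $S:\{0,1\}^k\to\{0,1\}^k$, such that $f(S(y))>f(y)$ lexicographically whenever $S(y)\ne y$.

*Output:* A word $y$ with $S(y)=y$.

It is PLS-complete to find an input of a given circuit $f$ whose output cannot be increased by changing one input bit [JPY]. Letting $S$ make the first improving change, if there is one, shows that Fixed Point is PLS-hard.

### 7.1. Penalties and Gates

We shall write down a list of *penalties* $P_1,\dots,P_D$. These are polynomials of degree at most two, with integer values of absolute value less than $2^r$. With $K=2^{r+1}$, put

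$$H=\sum_{p=1}^D K^{D-p}P_p .$$

Two values of a penalty differ by less than $K$. Hence *a change of assignment lowers $H$ exactly when the first penalty that changes goes down.*

A *gate* is a variable $g$ together with a formula $\varphi_g$ in earlier variables. It is *sound* if $g\le\varphi_g$, and *exact* if $g=\varphi_g$. The penalties of a gate are appended to the list when the gate is created. There are two kinds.

- $g=\mathrm{AND}(\ell_1,\dots,\ell_p)$ has the literals $\ell_i$ as arguments and their conjunction as formula. It has the $p$ penalties $g(1-\ell_i)$.

- $g=\mathrm{OR}(t;q)$ is defined for a literal $t$ and a gate $q$. We first create $r$ *copies* $u_i=\mathrm{AND}(q)$. The arguments of $g$ are $t,u_1,\dots,u_r$, its formula is $t\vee(u_1\wedge\dots\wedge u_r)$, and its single penalty is

$$g\Big[(2^r-1)(1-t)-\sum_{i=1}^r2^{i-1}u_i\Big].$$

The copies give $t$ and $q$ equal influence without using equal coefficients. Every OR gate below is *exclusive*: if all earlier gates are sound, then $t=1$ implies that all $u_i=0$. The bracket then equals 0 when $t=1$, and equals $\sum2^{i-1}(1-u_i)$ when $t=0$. We therefore have two facts.

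**(G1)** If all gates before $g$ are sound, the penalties of $g$ are nonnegative, and they all vanish exactly when $g$ is sound.

**(G2)** The penalties of $g$ always vanish when $g=0$. They never increase when an argument, regarded as a literal, goes from 0 to 1.

### 7.2. The Construction

There are two *sides* $A$ and $B$, with $k$-bit *registers* $y^A$ and $y^B$. We write $X$ for either side and $Y$ for the other. The *value* of $A$ is the $L$-bit word $f(y^A)0$, and that of $B$ is $f(y^B)1$. The two values are never equal.

For each side, fix a circuit that computes its value and $S(y^X)$ on distinct output wires. We may assume that it uses negations and two-input conjunctions, has fan-out at most two, and has at most $C$ wires, where $C$ is linear in the size of the instance. In the definitions below, a nested AND denotes a separate gate.

**Group 1: the circuits.** For each wire $p$ of the circuit of $X$, create two gates $p^1,p^0$:

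| wire $p$ | $p^1$ | $p^0$ |
|---|---|---|
| input $y^X_i$ | $\mathrm{AND}(y^X_i)$ | $\mathrm{AND}(\neg y^X_i)$ |
| $\neg q$ | $\mathrm{AND}(q^0)$ | $\mathrm{AND}(q^1)$ |
| $q\wedge o$ | $\mathrm{AND}(q^1,o^1)$ | $\mathrm{OR}(q^0;\mathrm{AND}(q^1,o^0))$ |

Write $F^X_j,\bar F^X_j$ for the gates $p^1,p^0$ of bit $j$ of the value, with $j=1$ the most significant. Write $s^X_i,\bar s^X_i$ for those of bit $i$ of $S(y^X)$. Create

$$\mu^X_i=\mathrm{OR}\big(\mathrm{AND}(\bar s^X_i,\neg y^Y_i);\ \mathrm{AND}(s^X_i,y^Y_i)\big),$$

and combine these by a chain of two-argument AND gates into a gate $\mu^X$.

**Group 2: the comparison.** For $j=1,\dots,L$, carry out the following four steps in order, creating each gate for both sides. The argument $\alpha^X_0$ is omitted.

1. Create $a^X_j=\mathrm{AND}(\alpha^X_{j-1},F^X_j)$.
2. Append the penalty $R_j=(1-a^A_j)(1-a^B_j)$.
3. Create $b^X_j=\mathrm{AND}(\alpha^X_{j-1},\bar F^X_j,\neg a^Y_j)$.
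4. Create $\alpha^X_j=\mathrm{OR}(a^X_j;b^X_j)$.

Write $\lambda^X$ for $\alpha^X_L$, and say that $X$ *leads* if $\lambda^X=1$. Append the penalties $1-\lambda^A$ and $1-\lambda^B$.

**Group 3: the modes.** For each side $Y$, create the *mode*

$$M^Y=\mathrm{OR}\big(\neg\lambda^X;\ \mathrm{AND}(\lambda^X,\mu^X)\big),$$

and immediately append the penalty $1-M^Y$.

The two modes belong to neither side. The nested gate and the copies in $M^Y$ belong to side $X$. A gate of Group 1 or 2 belongs to the side for which it was created, as do its nested gates and copies.

**Polarities and buffers.** Give polarity $-1$ to all gates $p^1$, to the gates $\mathrm{AND}(s^X_i,y^Y_i)$, and to all copies. Give polarity $+1$ to the other gates and to the register bits.

Whenever a gate has an unnegated argument that is a gate $q$ of its own polarity, replace that argument by a new *buffer* $\mathrm{AND}(q)$. The buffer has the opposite polarity, belongs to the side of $q$, and is placed just before the gate that reads it. A sound buffer is at most $q$, and an exact one equals $q$. We therefore leave buffers implicit when drawing conclusions from soundness or exactness.

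**Group 4: steering.** Let side $X$ have $p$ gates, buffers included. Put $d^X_0=M^X$, and take new variables $d^X_1,\dots,d^X_{2p}$, where $d^X_i$ has polarity $(-1)^i$. Append the penalties $(d^X_i-d^X_{i-1})^2$ by increasing $i$. Then, for the $i$-th gate $g$ of side $X$, append the *steering penalty* $(g-d)^2$. Here $d$ is whichever of $d^X_{2i-1},d^X_{2i}$ has polarity opposite to that of $g$.

**Group 5: copying.** Append all the penalties $s^X_i(1-y^Y_i)$, and finally all the penalties $y^X_i$.

### 7.3. Properties of the Construction

*Admissibility.* We reduce squares using $v^2=v$. No product of two variables occurs in two penalties. Within one penalty, the coefficients of the products have distinct exponents between 0 and $r$. Since $K=2^{r+1}$, condition (a) holds.

Positive coefficients of products arise from negated arguments and from the $R_j$. In these cases both variables have polarity $+1$. Negative coefficients arise from unnegated arguments and from Groups 4 and 5. In these cases the polarities are opposite by construction. So (b) holds.

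There are $O(rC)$ variables and penalties, and each variable has at most $r+O(1)$ neighbors. Proposition 4 thus gives a network with $O(r^2C)$ edges and degree at most $2r+O(1)$.

*The circuits.* By induction, if the gates up to $p^b$ are sound, then $p^b=1$ implies that wire $p$ carries the bit $b$. If the gates of side $X$ are exact, the converse also holds on that side, and $\mu^X=1$ exactly when $y^Y=S(y^X)$.

Exclusivity follows. In the four kinds of OR gate, the two alternatives respectively require $q^0$ and $q^1$, $\;\neg y^Y_i$ and $y^Y_i$, $\;F^X_j$ and $\bar F^X_j$, $\;\neg\lambda^X$ and $\lambda^X$.

*The comparison.* We need two more facts.

**(C1)** If all gates are sound and $X$ leads, then $a^X_j\ge a^Y_j$ for every $j$, and $Y$ does not lead.

Indeed, $\alpha^X_j=1$ implies $\alpha^X_{j-1}=1$. So for every $j$, either $a^X_j=1$ or $b^X_j=1$. In the first case bit $j$ of the value of $X$ is 1. In the second case this bit is 0, and $a^X_j=a^Y_j=0$. Thus $a^X_1\cdots a^X_L$ is the value of $X$, and $a^X_j\ge a^Y_j$. If both sides led, their values would be equal.

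**(C2)** If all gates are exact, the side with the larger value leads.

Let $X$ have the larger value, and let $j$ be the first position at which the values differ. At each $i<j$, either both $a_i$ or both $b_i$ equal 1, so both $\alpha_i$ equal 1. At position $j$ we get $a^X_j=1$ and $a^Y_j=b^Y_j=0$, so $\alpha^X_j=1$ and $\alpha^Y_j=0$. For $i>j$ it follows that $a^Y_i=\alpha^Y_i=0$, and hence that $\alpha^X_i=1$.

### 7.4. Local Minimum

**Proposition 6:** At every local minimum of $H$, all gates are exact and both registers hold the same fixed point of $S$.

*Proof.* **Step 1. All gates are sound.** Otherwise let $g$ be the first unsound gate, so that $g=1$. Its own penalties are the first in which it occurs. By (G1) they are nonnegative and not all zero. Setting $g=0$ makes them all zero, and so lowers $H$.

**Step 2. The modes are exact, and $d^X_i=M^X$ for all $i$.** If a mode is 0 while its formula is 1, raising it keeps its own penalty at zero and lowers the next one. If $d^X_i\ne d^X_{i-1}$, changing $d^X_i$ lowers the first penalty in which it occurs.

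**Step 3. If $M^X=1$, all gates of side $X$ are exact.** Suppose that such a gate has $g=0$ and $\varphi_g=1$, and raise it. Its own penalties remain zero by (G1), and its steering penalty goes down. A penalty in Groups 1 to 3 can go up only if $g$ occurs in it as a negated argument. There are two such cases.

- The gate is $\lambda^X$, occurring in the penalty of $M^Y$. Then the earlier penalty $1-\lambda^X$ goes down.
- The gate is $a^X_j$, occurring in the penalty $b^Y_ja^X_j$. This goes up only if $b^Y_j=1$. In that event bit $j$ of the value of $Y$ is 0, so $a^Y_j=0$, and the earlier penalty $R_j$ goes down.

In every case the first penalty to change goes down, a contradiction.

**Step 4. Exactly one side leads.** If neither leads, both modes are 1 by Step 2. All gates are then exact by Step 3, contrary to (C2). By (C1), at most one side leads.

Let $X$ be the leader. Since $\lambda^Y=0$, we have $M^X=1$, so the gates of side $X$ are exact. Consequently $M^Y=\mu^X$, which is 1 exactly when $y^Y=S(y^X)$.

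**Step 5. If $M^Y=0$, all gates of side $Y$ are 0.** Otherwise let $g$ be the last gate of side $Y$ that equals 1, and lower it. Its steering penalty goes down. To reach a contradiction, we check that nothing in Groups 1 to 3 goes up.

- The penalties of $g$ remain zero, and those in which $g$ is a negated argument do not increase.
- A gate with $g$ as an unnegated argument is either a later gate of side $Y$ or the mode $M^X$. The former is 0, so its penalties remain zero. The latter cannot occur, since $\lambda^Y=0$ forces the copies in $M^X$ to be 0.
- The penalty $1-\lambda^Y$ is unaffected, since $g=1$ and $\lambda^Y=0$.
- If $g$ is $a^Y_j$, then $a^X_j=1$ by (C1), so $R_j$ remains zero.

**Step 6. $y^Y=S(y^X)$.** Suppose that these words differ in bit $i$. Then $M^Y=0$. The gates that read $y^Y_i$ are two gates of side $Y$ and the two gates nested in $\mu^X_i$. The former are 0 by Step 5, and the latter are 0 because the bits differ. So changing $y^Y_i$ affects only Group 5.

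If bit $i$ of $S(y^X)$ is 1, then $s^X_i=1$, and the first penalty to change is $s^X_i(1-y^Y_i)$. If that bit is 0, then $s^X_i=0$, and the only penalty to change is $y^Y_i$. In both cases the penalty goes down, a contradiction.

It follows that $M^Y=1$, so all gates are exact. By (C2) and Step 4, side $X$ has the larger value. Hence $f(y^X)\ge f(y^Y)=f(S(y^X))$, which forces $S(y^X)=y^X$. ∎

Local Minimum belongs to PLS, so Propositions 4 and 6 give our main result.

**Proposition 7:** For every fixed $r\ge2$, Local Minimum is PLS-complete on $r$-lexicographic networks of degree at most $2r+O(1)$.

By Proposition 2, the degree bound cannot be lowered to $r$ unless every problem in PLS has a polynomial time algorithm.

The reduction is also polynomial in $r$, and $m=O(r^2C)$. We may therefore take $r$ to be a large fixed power of $C$. Thus, for any fixed $\gamma<1/2$, the problem remains PLS-complete when the relative error is at most $2^{-m^\gamma}$, although the degree is then no longer constant.

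### 7.5. Global Minimum and Relative Sign

**Proposition 8:** For every fixed $r\ge2$, Global Minimum is NP-hard and Relative Sign is NP-complete on $r$-lexicographic networks of degree at most $2r+O(1)$.

*Proof.* Let $f$ be a circuit with one output, and let $S$ be the identity. By Proposition 6, every local minimum has a common word $y$ in both registers, and $a^A_1=a^B_1=f(y)$.

In any assignment, the first nonzero penalty up to and including $R_1$, if there is one, is positive. This follows from (G1) by induction along the list. If $f$ is satisfiable, these penalties can all be made zero: put a satisfying word in both registers and make the gates exact. Every global minimum then has $R_1=0$, and hence $a^A_1=1$. If $f$ is unsatisfiable, no local minimum has $a^A_1=1$.

In an anchored state, $a^A_1=1$ means that the nodes $a^A_1$ and $z_1$ have opposite signs. This proves both hardness claims. Relative Sign is clearly in NP. ∎

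### 7.6. Local Minima Reachable from the Estimate

**Proposition 9:** For every fixed $r\ge2$, it is PSPACE-hard to find a local minimum reachable by firings from the output of Heuristic 2, on $r$-lexicographic networks of degree at most $2r+O(1)$.

*Proof.* Take a deterministic polynomial space machine and an input. Let a string $\omega$ consist of a configuration and a binary clock long enough to count the whole computation. Encode it by the word $E(\omega)$ that lists all bits $\omega_i$, all sums $\omega_i\oplus\omega_j$, and the complements of all these. Call words of this form *valid*. They all have the same number of ones. Moreover,

$$E(\omega)\le E(\omega')\vee E(\omega'')\ \text{ bitwise}\quad\Longrightarrow\quad\omega\in\{\omega',\omega''\}.\tag{1}$$

Indeed, $\omega$ must share every bit and every sum on which $\omega'$ and $\omega''$ agree. Suppose that $\omega_i\ne\omega'_i$ and $\omega_j\ne\omega''_j$. Then $\omega'$ and $\omega''$ differ at both $i$ and $j$, and $\omega_j=\omega'_j$. So $\omega'$ and $\omega''$ agree on the sum of bits $i$ and $j$ while $\omega$ does not, a contradiction.

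On a valid word, let $f$ be a 1 followed by the clock. On other words let $f$ be zero. On valid words whose clock is not full, let $S$ increment the clock and advance the machine, leaving halted or malformed configurations unchanged. Let $S$ fix all other words.

Let $\eta_0$ encode the initial configuration with clock zero, and put $\eta_{t+1}=S(\eta_t)$ and $\eta_{-1}=\eta_0$. In Proposition 4, choose $\pi$ with $\eta_0$ in both registers and all gates exact.

The penalties up to and including $R_1$ are initially zero. They remain zero under firings, since the first nonzero one would be positive. We claim that the following holds at all times:

> For some $t\ge0$, one register holds $\eta_t$, and the other is bitwise at most $\eta_{t-1}\vee\eta_{t+1}$.

This is true initially. Suppose that a bit $y^Y_i$ fires. If $a^Y_1=1$, then $y^Y$ would be valid both before and after the firing, although its number of ones changes. So $a^Y_1=0$. Since $R_1=0$, we have $a^X_1=1$, and $y^X$ is valid.

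We may assume that $y^X$ is the register holding $\eta_t$. Otherwise (1) gives $y^X=\eta_{t\pm1}$, and the claim also holds with the roles exchanged. Lowering $y^Y_i$ now preserves the claim. Raising it must lower the penalty $s^X_i(1-y^Y_i)$. Then $s^X_i=1$, so bit $i$ of $\eta_{t+1}$ is 1, and the claim is again preserved.

By Proposition 6, any local minimum reached has a fixed point $\eta_t$ in both registers. This word reveals the final configuration of the machine. ∎

## 8. Summary

The spanning tree heuristic of [BK] is exact when positive weights are separated by a ratio of 2. No polynomial time algorithm finds local minima for any smaller fixed ratio, unless all of PLS can be solved in polynomial time. For weights within a relative error $2^{-r}$ of consecutive powers of two, the results are as follows.

| Degree bound | Behavior |
|---|---|
| $r$ | The estimate is a local minimum. |
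| $r+8$ | Every firing sequence from the estimate may need $2^{\Omega(m/r)}$ steps. |
| $2r+O(1)$ | Local Minimum is PLS-complete. |
| none | Some firing sequence finishes within $n2^{m/r}$ steps. |

We leave two questions open.

1. Does PLS-completeness already hold at degree $r+O(1)$?

2. What happens when the weights are exactly $1,\rho,\rho^2,\dots$ for a fixed $\rho$ between 1 and 2, or are consecutive Fibonacci numbers? Our constructions tune individual weights to obtain cancellations, so they do not apply. The answer may depend on the arithmetic of $\rho$.
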